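# Rounding Accelerates Value Iteration: Quasi-Polynomial Bounds at Relative Accuracy for Dynamic Programming with Nonnegative Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study abstract dynamic programming models with $n$ states, whose mappings are monotone weighted sup-norm contractions and satisfy a subhomogeneity condition. The condition holds in discounted, stochastic shortest path, minimax, and stochastic game models with nonnegative costs. Value iteration may need a number of iterations that is exponential in $n$ for such models, because their horizon $\tau$ may be exponential. We show that this is remedied by rounding each iterate up to an explicit grid, which depends only on $n$, $\tau$, and the desired accuracy. If the optimal cost $J^*$ is scaled to be at most 1, the rounded iteration stops after $\big(n\epsilon^{-1}\log(\tau/\delta)\big)^{O(\log n)}$ steps, at a vector between $J^*$ and $(1+\epsilon)J^*+\delta$. A greedy policy satisfies the same error bound, and the method can be run totally asynchronously. We prove two lower bounds. The exponent of $\log\tau$ in the size of the grid is optimal to within 1. Moreover, for minimax stochastic shortest path problems of size $N$ with costs in $\{0,1\}$, every straight-line program of monotone binary operations needs $N^{\Omega(\log N/\log\log N)}$ steps in the worst case, even for a rough approximation of $J^*$, while our method needs $N^{O(\log N)}$.

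## 1. INTRODUCTION

The abstract theory of total cost dynamic programming (DP), initiated by Denardo [Den67] and developed for weighted sup-norms by Bertsekas [Ber12], rests on monotonicity and contraction. Its quantitative results are governed by $1/(1-\alpha)$, where $\alpha$ is the contraction modulus. Value iteration (VI) needs about this many iterations to halve its error. An error made at each iteration may be magnified by this factor in the limit, and by its square in the cost of the resulting policy ([Ber12], Prop. 4.2).

The weighted norm brings stochastic shortest path (SSP) problems within this theory. For them, however, $1/(1-\alpha)$ is the largest expected time to termination, which can be exponential in the number of states. VI is then exponentially slow, even when only one correct digit is required.

In this paper we show that suitably chosen errors remove this difficulty. We apply VI from zero, and after each iteration we round every component up to the next point of a fixed finite set. The states and the mapping are unchanged, and the mapping is used only through its values. Our results are as follows.

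(a) For monotone and subhomogeneous contraction models with $n$ states, the rounded iteration reaches relative accuracy $\epsilon$, up to a small additive tolerance, in a number of steps that is quasi-polynomial in $n$, $1/\epsilon$, and the *logarithm* of the horizon (Section 3). It stops by itself, and its result is also an upper bound on the cost of a greedy policy.

(b) For finite minimax SSP problems with nonnegative costs and finite optimal cost, the method is a quasi-polynomial approximation scheme, even if some policies are improper (Section 4).

(c) The size of the grid is nearly optimal. For minimax SSP problems, the number of operations is also optimal among all monotone programs, up to a factor $O(\log\log N)$ in the exponent, where $N$ is the problem size (Section 5).

The reason for (a) is that the inequality $TJ\le J$ is preserved when a suitable concave function is applied to the components of $J$. We construct a small set into which any $n$ numbers, given to bounded precision, can be moved by a concave function close to the identity.

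The idea of iterating over a small set of values comes from deterministic games. It underlies the version by Jurdziński and Lazić [JuL17] of the quasi-polynomial algorithm of Calude et al. [CJK17] for parity games, and our grid is inspired by their coding of trees; see also [CDF19], and [CHK14] for energy games. For the exact solution of mean payoff games, Fijalkow, Gawrychowski, and Ohlmann [FGO19] showed that this idea gains very little. We find that at relative accuracy it succeeds for general stochastic and minimax models. Within DP, acceleration of VI has been obtained for reversible chains by momentum [GoG23], and for uncontrolled chains by combining VI with a search over guessed values [CJS25].

Quasi-polynomial algorithms have recently been found for turn-based stochastic games [Ope26] and for general sup-norm contractions [SoF26]. They reach high accuracy, and we do not claim to improve on their running times. What is new here, to our knowledge, is that VI itself becomes quasi-polynomial, while keeping its monotonicity, its single number per state, and its tolerance of asynchronism. Our bounds improve on the classical ones only when the horizon is very long, and we make no claim of practical efficiency.

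## 2. A MONOTONE AND SUBHOMOGENEOUS FRAMEWORK FOR DP

We use the notation of [Ber12], with a finite state space $X=\{1,\dots,n\}$. Each state $x$ has a nonempty control set $U(x)$, possibly infinite. A policy $\mu$ selects $\mu(x)\in U(x)$ for each $x$. Given a real-valued mapping $H(x,u,J)$, where $J\in\Re^n$, we write

$$(T_\mu J)(x)=H\big(x,\mu(x),J\big),\qquad (TJ)(x)=\inf_{u\in U(x)}H(x,u,J),$$

and we assume that the infimum is finite. Vector inequalities are componentwise, and $e=(1,\dots,1)$.

**Assumption 2.1: (Monotonicity)** If $J\le J'$, then $H(x,u,J)\le H(x,u,J')$ for all $x$ and $u\in U(x)$.

**Assumption 2.2: (Contraction)** There are a vector $v$ with positive components and a scalar $\alpha<1$ such that every $T_\mu$ is a contraction of modulus $\alpha$ for the norm $\|J\|=\max_x|J(x)|/v(x)$.

Under these assumptions $T$ is also a monotone contraction of modulus $\alpha$, and the fixed points $J^*$ of $T$ and $J_\mu$ of $T_\mu$ satisfy $J^*\le J_\mu$ ([Ber12], Props. 2.1 and 2.2). We say that the *horizon* is at most $\tau$ if

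$$\frac1{1-\alpha}\cdot\frac{\max_xv(x)}{\min_xv(x)}\le\tau .$$

Our method needs such a number $\tau$, but not the vector $v$.

**Assumption 2.3: (Subhomogeneity)** For all $x$, $u\in U(x)$, $J\ge0$, and scalars $c\ge1$ and $d\ge0$,

$$H(x,u,cJ+de)\le c\,H(x,u,J)+d. \tag{2.1}$$

Taking $J=0$, $c=2$, and $d=0$ gives $T0\ge0$, so $J^*\ge0$. The essential part of Eq. (2.1) is the case $d=0$. If only that case is known, the general one follows from Assumptions 2.1 and 2.2 after the change of variables $J(x)\mapsto J(x)/v(x)$.

**Example 2.1 (Models with Nonnegative Costs)**

Let

$$H(x,u,J)=\sup_{w}\Big[g(x,u,w)+\sum_{y=1}^np_{xy}(u,w)J(y)\Big], \tag{2.2}$$

where $w$ ranges over a nonempty set that may depend on $(x,u)$, and $g\ge0$, $p_{xy}\ge0$, $\sum_yp_{xy}\le1$. Assumptions 2.1 and 2.3 hold. With a single $w$ we obtain discounted, semi-Markov, and SSP problems. With several we obtain minimax and robust problems. If $u$ is a mixed action, we obtain the stochastic games of Shapley [Sha53]. A discounted problem with bounded costs of either sign takes this form after a constant is added to all costs.

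We call $J$ a *supersolution* if $J\ge0$ and $TJ\le J$. Under Assumptions 2.1 and 2.2, repeated application of $T$ shows that every supersolution satisfies $J^*\le J$. Similarly, $T_\mu J\le J$ implies $J_\mu\le J$. The next lemma is an abstract form of Jensen's inequality for superharmonic functions.

**Lemma 2.1:** Let Assumptions 2.1 and 2.3 hold. Let $\phi$ be a concave piecewise linear function on $[0,\infty)$, with $\phi(0)=0$ and all slopes at least 1. If $J$ is a supersolution, so is the vector $\phi\circ J$ with components $\phi(J(x))$.

**Proof:** Fix $x$, and take a linear piece $s\mapsto cs+d$ of $\phi$ that agrees with $\phi$ at $s=J(x)$. By concavity it lies above $\phi$ everywhere, so $d\ge0$. Also $c\ge1$. Hence

$$\big(T(\phi\circ J)\big)(x)\le\big(T(cJ+de)\big)(x)\le c\,(TJ)(x)+d\le c\,J(x)+d=\phi\big(J(x)\big).$$

**Q.E.D.**

## 3. ROUNDED VALUE ITERATION

Let $G$ be a finite set of nonnegative numbers containing 0. For $y\le\max G$, let $R(y)$ be the smallest element of $G$ that is at least $y$. *Rounded VI* is the iteration

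$$J_0=0,\qquad J_{t+1}(x)=R\big((TJ_t)(x)\big),\qquad x\in X. \tag{3.1}$$

It stops when $J_{t+1}=J_t$, and we then denote $J_t$ by $J_\infty$. A coarse grid makes the iteration stop early, but it usually stops at the wrong place.

**Example 3.1 (Failure of Evenly Spaced Grids)**

Let $(TJ)(1)=(1-\alpha)+\alpha J(2)$ and $(TJ)(2)=\alpha J(1)$, so that $J^*(1)=1/(1+\alpha)$. Every supersolution with $J(1)<1$ satisfies $0<J(1)-J(2)<1-\alpha$. If the spacing of $G$ is at least $1-\alpha$, the two components therefore push each other upward until $J(1)\ge1$. For $\alpha$ near 1, this is almost twice the correct value.

Thus the grid must contain very close pairs of points. We will show that it needs only a few of them.

### 3.1 The Grid and the Main Result

For $\epsilon,\theta\in(0,1]$, let

$$k=\lfloor\log_2n\rfloor,\qquad P=\lceil8n^2/\epsilon\rceil,\qquad E=\lceil\log_2(8/\theta)\rceil .$$

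Consider the floating point numbers

$$\mathcal F=\big\{m2^j\ \big|\ m,j\text{ integers},\ |m|\le P,\ 0\le j\le E\big\}.$$

Let $\mathcal F_j$ be the set of sums of $j$ elements of $\mathcal F$, with $\mathcal F_0=\{0\}$. Our grid is

$$G(n,\epsilon,\theta)=\big\{\theta y/P\ \big|\ y\in\mathcal F_{k+1}\big\}\cap[0,4]. \tag{3.2}$$

It has at most $\big((2P+1)(E+1)\big)^{k+1}$ elements.

**Proposition 3.1: (Convergence and Error Bound for Rounded VI)** Let Assumptions 2.1–2.3 hold, let the horizon be at most $\tau$, and let the unit of cost be chosen so that $J^*\le e$. Let $\epsilon,\delta\in(0,1]$, and use the grid $G=G(n,\epsilon,\theta)$ with $\theta=\delta/(4\tau)$. Then rounded VI is well defined and stops after at most

$$n|G|\le n\left(\frac{19\,n^2}{\epsilon}\,\log_2\frac{128\,\tau}{\delta}\right)^{\lfloor\log_2n\rfloor+1} \tag{3.3}$$

iterations, and

$$J^*\le J_\infty\le(1+\epsilon)J^*+\delta e. \tag{3.4}$$

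Moreover, every policy $\mu$ with $T_\mu J_\infty=TJ_\infty$ satisfies $J^*\le J_\mu\le J_\infty$.

Since $\tau$ and $\delta$ enter only through a logarithm, crude bounds on the horizon and on $J^*$ are sufficient. We also have $J_t\ge T^t0$ for all $t$, so the method never lags behind ordinary VI.

We develop the proof through three lemmas. The first shows that consecutive distances can be prescribed to within a factor $1+\rho$, where $\rho=\epsilon/(2n)$.

**Lemma 3.1:** Let $r\le n$, and let $\gamma_1,\dots,\gamma_r\ge P$ satisfy $2\sum_i\gamma_i\le2^EP$. There are $y_0,\dots,y_r\in\mathcal F_{k+1}$, with $y_0=0$, such that

$$\gamma_i\le y_i-y_{i-1}\le(1+\rho)\gamma_i,\qquad i=1,\dots,r. \tag{3.5}$$

**Proof:** We first note that for each $y\in[P,2^EP]$ there is an $f\in\mathcal F$ with

$$y\le f\le y+2y/P. \tag{3.6}$$

Indeed, take the smallest $j\ge0$ with $y\le2^jP$, and round $y$ up to a multiple of $2^j$.

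Let $I$ be an interval of consecutive indices in $\{0,\dots,r\}$. A *layout of order $j$* of $I$, with *pivot* $c\in I$, is a choice of $y_i\in\mathcal F_j$ for $i\in I$, such that $y_c=0$ and Eq. (3.5) holds whenever $i-1,i\in I$. We claim the following.

> Let $c\in I$. If every subinterval of $I$ not containing $c$ has a layout of order $j$, with some pivot, then $I$ has a layout of order $j+1$ with pivot $c$.

Set $y_c=0$, and consider the indices of $I$ to the right of $c$. Call such an index $b$ a *record* if $\gamma_b\ge\gamma_i$ for all $c<i\le b$. The records divide these indices into blocks, each consisting of a record and the following non-records. We place the blocks from left to right.

Suppose that the next block starts at the record $b$, so that $y_{b-1}$ has been defined. Take a layout $(y_i')$ of order $j$ of this block, with pivot $c'$, and let

$$y=y_{b-1}+\gamma_b-y_b'.$$

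This is a sum of one distance for each index $i$ with $c<i\le c'$. The distance for $b$ is $\gamma_b$, and the distance for $i$ is positive and at most $2\gamma_i\le2\gamma_b$. Hence $P\le y\le2^EP$ and $y\le2n\gamma_b$. Since $4n/P\le\rho$, Eq. (3.6) gives an $f\in\mathcal F$ with $y\le f\le y+\rho\gamma_b$.

Set $y_i=f+y_i'\in\mathcal F_{j+1}$ on the block. The distances within the block are unchanged, and $y_b-y_{b-1}=\gamma_b+f-y$ satisfies Eq. (3.5). Since $\mathcal F=-\mathcal F$, the indices to the left of $c$ are placed symmetrically. This proves the claim.

A single index has a layout of order 0. Applying the claim with a middle index as pivot, we see by induction that every interval of fewer than $2^{j+1}$ indices has a layout of order $j$. Thus every subinterval of $\{1,\dots,r\}$ has a layout of order $k$. A last application of the claim, with $I=\{0,\dots,r\}$ and $c=0$, gives the result. **Q.E.D.**

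**Lemma 3.2: (Concave Embedding)** Let $r\le n$, and let $0=s_0<s_1<\dots<s_r\le2$ satisfy $s_i-s_{i-1}\ge\theta$. There is a concave piecewise linear function $\phi$ on $[0,\infty)$, with $\phi(0)=0$ and slopes in $[1,1+\epsilon]$, that maps every $s_i$ into $G(n,\epsilon,\theta)$.

**Proof:** We have $(1+\rho)^n\le\exp(\epsilon/2)\le1+\epsilon$. The numbers

$$\gamma_i=(1+\rho)^{r-i}(s_i-s_{i-1})P/\theta$$

therefore satisfy $\gamma_i\ge P$ and $2\sum_i\gamma_i\le8P/\theta\le2^EP$. Take $y_i$ from Lemma 3.1, set $\phi(s_i)=\theta y_i/P$, interpolate linearly, and continue with slope 1 beyond $s_r$.

The slope on $[s_{i-1},s_i]$ lies between $(1+\rho)^{r-i}$ and $(1+\rho)^{r-i+1}$. Hence the slopes are nonincreasing and belong to $[1,1+\epsilon]$. In particular $0\le\phi(s_i)\le4$, so $\phi(s_i)$ is in the grid. **Q.E.D.**

The third lemma does not use contraction.

**Lemma 3.3:** Let Assumptions 2.1 and 2.3 hold. Let $\bar J\le2e$ be a supersolution such that any two distinct numbers among $0,\bar J(1),\dots,\bar J(n)$ differ by at least $\theta$. Then rounded VI with $G=G(n,\epsilon,\theta)$ is well defined and stops after at most $n|G|$ iterations. Its result $J_\infty$ is the smallest supersolution in $G^n$, and $J_\infty\le(1+\epsilon)\bar J$.

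**Proof:** By Lemmas 3.2 and 2.1, there is a supersolution $\phi\circ\bar J\in G^n$ with $\phi\circ\bar J\le(1+\epsilon)\bar J$.

Let $\hat J$ be any supersolution in $G^n$. If $J_t\le\hat J$, then $TJ_t\le\hat J$, so $J_{t+1}$ is defined and $J_{t+1}\le\hat J$. Thus all iterates lie below $\hat J$.

Since $J_1\ge J_0$, and $T$ and $R$ are monotone, the iterates are nondecreasing. Each component can increase at most $|G|-1$ times, so the iteration stops as stated. At that point $TJ_\infty\le J_\infty$, because the rounding is upward. **Q.E.D.**

**Proof of Prop. 3.1:** Define $\beta$ by $(1-\alpha)\beta\min_xv(x)=\theta$, so that $\beta v\le\tau\theta e$. Let $\bar J$ be obtained by rounding the components of $J^*+\beta v$ up to multiples of $\theta$. Using Assumptions 2.1, 2.3, and 2.2 in turn, we have

$$T\bar J\le T(J^*+\beta v+\theta e)\le T(J^*+\beta v)+\theta e\le J^*+\alpha\beta v+\theta e\le J^*+\beta v\le\bar J .$$

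Also $\bar J\le J^*+2\tau\theta e=J^*+(\delta/2)e\le2e$. Thus Lemma 3.3 applies, and it yields Eq. (3.4). Equation (3.3) follows from $2P+1\le19n^2/\epsilon$ and $E+1\le\log_2(32/\theta)$. Finally, $T_\mu J_\infty=TJ_\infty\le J_\infty$ implies $J_\mu\le J_\infty$. **Q.E.D.**

Monotonicity and contraction alone do not suffice for such a result.

**Example 3.2 (The Need for Subhomogeneity)**

For $s_1,s_2\in[0,1]$, let

$$(TJ)(1)=s_1+\alpha\big(J(2)-s_2\big),\qquad (TJ)(2)=s_2+\alpha\big(J(1)-s_1\big),$$

so that $J^*=(s_1,s_2)$. Let $J\le J^*+e$ be a supersolution, and put $d_i=J(i)-s_i$. Then $d_1\ge\alpha d_2$ and $d_2\ge\alpha d_1$, so $|d_1-d_2|\le1-\alpha$. If one grid serves all these problems, its differences must come within $1-\alpha$ of every point of $[-1,1]$. Hence $|G|\ge(1-\alpha)^{-1/2}$.

### 3.2 Asynchronous Implementation

Consider the distributed model of [Ber82], starting from $J_0=0$. At time $t$, each state $x$ in some subset of $X$ is updated by

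$$J_{t+1}(x)=\max\Big\{J_t(x),\ R\big((T\tilde J)(x)\big)\Big\},\qquad\text{where }\tilde J(y)=J_{t'(x,y,t)}(y),\quad t'(x,y,t)\le t.$$

The other components are unchanged. We assume that each state is updated infinitely often, and that $t'(x,y,t)\to\infty$ as $t\to\infty$.

**Proposition 3.2:** Under the assumptions of Prop. 3.1, the asynchronous iteration makes at most $n|G|$ changes of a component in total, and ends at the same vector $J_\infty$.

**Proof:** By induction all iterates lie below $J_\infty$, as in Lemma 3.3. The components are nondecreasing and belong to $G$, which bounds the number of changes. Once the changes have ceased and the outdated values are no longer in use, an update of each state shows that the final vector is a supersolution. It equals $J_\infty$, since $J_\infty$ is the smallest supersolution in $G^n$. **Q.E.D.**

Thus a processor that reports its value only when it changes makes fewer than $|G|$ reports, each of $\lceil\log_2|G|\rceil$ bits, regardless of the delays.

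## 4. STOCHASTIC SHORTEST PATH AND MINIMAX PROBLEMS

By a *minimax SSP problem* we mean the model (2.2) with finitely many $u$ and $w$ at each state. The probability $1-\sum_yp_{xy}(u,w)$ is that of moving to a cost-free destination. Ordinary SSP problems and turn-based stochastic games with a reachability objective are special cases.

Suppose first that all pairs of stationary policies are proper, i.e., they reach the destination with probability 1. Let $v(x)$ be the largest expected number of stages to termination from $x$. Then $\sum_yp_{xy}(u,w)v(y)\le v(x)-1$, so Assumption 2.2 holds with $1/(1-\alpha)=\max_xv(x)$ (cf. [Ber12], Prop. 7.1). We may therefore take

$$\tau=\big(\max_xv(x)\big)^2\le n^2p_{\min}^{-2n}, \tag{4.1}$$

where $p_{\min}$ is the smallest positive transition probability. Thus $\log\tau$ is polynomial in the length of the data. The same $v$ works when the players move simultaneously and use mixed actions, so Prop. 3.1 applies to that case as well.

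For minimax SSP problems we can dispense with properness and with the additive tolerance. As usual for nonnegative costs, we define $J^*=\lim_{t\to\infty}T^t0$ and $J_\mu=\lim_{t\to\infty}T_\mu^t0$.

**Proposition 4.1:** Consider a minimax SSP problem with $n\ge2$ states, nonnegative costs, rational data of total binary length $N$, and finite $J^*$. Let $1/\epsilon$ be a positive integer. With a grid depending only on $n$, $N$, and $\epsilon$, rounded VI finds a vector $J_\infty$ and a policy $\mu$ such that

$$J^*\le J_\mu\le J_\infty\le(1+\epsilon)J^*,$$

using $(N/\epsilon)^{O(\log n)}$ bit operations.

**Proof:** Since $T$ is continuous and monotone, $J^*$ is a fixed point of $T$ and is the smallest supersolution. Choose $\mu^*$ with $T_{\mu^*}J^*=J^*$. The set $\{J\ge0\mid T_{\mu^*}J\le J\}$ is a polyhedron that consists of supersolutions and contains $J^*$. Hence $J^*$ is its smallest element, and so it is a vertex.

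By Cramer's rule, the components of $J^*$ are rationals whose lengths are bounded by a fixed polynomial in $N$. After a change of the unit of cost, Lemma 3.3 therefore applies with $\bar J=J^*$ and with $\log(1/\theta)$ polynomial in $N$. If $T_\mu J_\infty=TJ_\infty$, then $T^t0\le T_\mu^t0\le J_\infty$ for all $t$, which completes the inequalities.

The grid has $(N/\epsilon)^{O(\log n)}$ points, each of polynomial length. It can be generated and sorted, and the iterations can be performed, within the stated bound. **Q.E.D.**

## 5. LOWER BOUNDS

### 5.1 The Size of the Grid

Rounded VI always ends at a supersolution in $G^n$. The next proposition shows that this alone forces $G$ to be large, even when there is a single policy. The counting argument is a tree version of Pajor's lemma [Paj85], and is related to the bound of [CDF19] for universal trees.

**Proposition 5.1:** Let $n=2^k$ with $k\ge1$, and let $G$ be a nonempty finite set. Assume that every single-policy SSP problem with $n$ states, nonnegative costs, $J^*\le e$, and horizon at most $\tau$ has a supersolution $J\in G^n$ with $J\le J^*+e/8$. Then

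$$|G|\ge\binom dk\qquad\text{for every integer }d\ge k\text{ with }(16|G|)^{4(d+1)}\le\tau .$$

**Proof:** Let $Q=16|G|$. Cut the sorted set $G$ at every gap longer than $Q^{-j}$, and call the pieces *$j$-clusters*. Each $(j+1)$-cluster lies in a $j$-cluster, and has diameter less than $Q^{-j}/16$.

We say that a subset of $G$ *splits* a set $A\subset\{1,\dots,d\}$ if it contains points $y_\sigma$, $\sigma\in\{0,1\}^A$, with the following property. Whenever $j$ is the first index at which $\sigma$ and $\sigma'$ differ, $y_\sigma$ and $y_{\sigma'}$ lie in the same $j$-cluster and in different $(j+1)$-clusters.

A $j$-cluster $C$ splits at most $|C|$ subsets of $\{j,\dots,d\}$. This is clear for $j=d+1$, and we proceed downward. Let $A\subset\{j+1,\dots,d\}$. If $C$ splits $A$, then one of its $(j+1)$-clusters splits $A$. If $C$ splits $A\cup\{j\}$, then two of them split $A$. Hence the count for $C$ is at most the sum of the counts for its $(j+1)$-clusters. Any set split by $G$ is split by a 1-cluster, so $G$ splits at most $|G|$ sets.

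It remains to show that $G$ splits every $A$ with $|A|=k$. Let $s_1<\dots<s_n$ be the numbers

$$\frac12+\frac14\sum_{j\in A}\sigma_jQ^{-j},\qquad\sigma\in\{0,1\}^A,$$

and let $s_0=0$ and $s_{n+1}=1$. Consider the chain that moves from $i$ to $i+1$ with probability $(s_i-s_{i-1})/(s_{i+1}-s_{i-1})$, and to $i-1$ otherwise. It terminates at 0 with cost 0, and at $n+1$ with cost 1.

Along this chain $s_i$ is a martingale, so $J^*(i)=s_i$. Each step changes $s_i$ by at least $Q^{-(d+1)}$, so the mean of $s_i^2$ grows by at least $Q^{-2(d+1)}$ per step. The expected time to termination is thus at most $Q^{2(d+1)}$, and the horizon is at most $\tau$ by Eq. (4.1).

Let $J$ be the supersolution given by the hypothesis. The inequality $TJ\le J$ says that the polygon through $(0,0)$, the points $(s_i,J(i))$, and $(1,1)$ is concave. Since $s_1,\dots,s_n\in[1/2,3/4]$, its first slope is at most $5/4$ and its last slope is at least $1/2$.

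Two points $s_i$ whose strings first differ at $j$ are at a distance in $[Q^{-j}/8,\,Q^{-j}/2]$. The corresponding components of $J$ are therefore at a distance in $[Q^{-j}/16,\,Q^{-j}]$. Hence these components split $A$. **Q.E.D.**

For fixed $n=2^k$ and $\tau\to\infty$, this gives $|G|\ge(\log\tau)^{k-o(1)}$. The grid of Prop. 3.1, with $\epsilon=\delta=1/16$, has $O\big((\log\tau)^{k+1}\big)$ points. For $\tau=2^n$ the proposition gives $|G|\ge n^{(1-o(1))\log_2n}$.

### 5.2 General Monotone Algorithms

Fix the states, controls, and transition probabilities of a problem, and regard the costs as inputs. A *monotone program* of length $s$ computes numbers

$$w_r=f_r(w',w''),\qquad r=1,\dots,s,$$

and outputs $w_s$. Each argument $w',w''$ is a cost or an earlier result. Each $f_r:\Re^2\mapsto\Re$ is nondecreasing in both arguments, and may depend in any way on the fixed data. This is the monotone real circuit model of Pudlák [Pud97].

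The model includes VI with any rounding, Gauss-Seidel and multistep variants, aggregation with fixed nonnegative weights, and VI on enlarged state spaces whose costs are nonnegative combinations of the given ones. It does not include policy iteration or extrapolation. We say that a program *separates* one set of cost vectors from another if each of its outputs on the first set is smaller than each of its outputs on the second.

**Proposition 5.2:** There are a constant $c>0$ and minimax SSP problems of arbitrarily large binary length $N$, each with all pairs of policies proper and with a distinguished state $\bar x$, for which the following holds. Let the costs range over $\{0,1\}$. Every monotone program that separates the costs with $J^*(\bar x)\le2^{-N^c}$ from those with $J^*(\bar x)\ge1/2$ has length at least

$$N^{c\log N/\log\log N}.$$

By Prop. 4.1, rounded VI gives a monotone program of length $N^{O(\log N)}$ for the much harder task of approximating $J^*$ within a factor $1+1/N$.

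The proof adapts the lifting method of Garg, Göös, Kamath, and Sokolov [GGK18], with spread families as in [LMM22]. Lifting has been used to obtain very large depth lower bounds in [RFJ24] and [GMR24]. The features specific to our setting are a hierarchy of termination probabilities, and the use of random offsets in the digits of a cost vector.

**An Auxiliary Problem**

Let $h$ be a sufficiently large integer, and set

$$W=h^h,\qquad D=W^h,\qquad K=\lceil h\log_2(2D)\rceil,\qquad B=3K+2,$$

$$m=K^7,\qquad \eta_r=(32W)^{-r},\qquad \kappa=\frac1{200W}.$$

Let $I$ be the set of nonroot nodes of the complete $B$-ary tree of height $h$. We call them *sites*. We write $|i|$ for the depth of a site $i$, and $l\preceq i$ if the site $l$ is $i$ or an ancestor of $i$. A set of sites is *closed* if together with $i$ it contains every $l\preceq i$. A site $j$ is a *target* of $i$ if $j\not\preceq i$, and the parent of $j$ is the root or is a site $l\preceq i$. Each site has at least one and at most $hB$ targets.

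The states are an initial state $x_0$ and the pairs $p=(i,\sigma)$, where $i\in I$ and $\sigma\in\{1,\dots,m\}^{|i|}$. We call $p$ a *copy* of $i$, and put $|p|=|i|$. The *prefixes* of $p$ are the states $\big(l,(\sigma_1,\dots,\sigma_{|l|})\big)$ with $l\preceq i$.

At $x_0$ the minimizer moves, without cost, to a copy of a fixed site of depth 1. At $p=(i,\sigma)$ the maximizer chooses a target $j$ of $i$. The minimizer then chooses a copy $q$ of $j$ whose string agrees with $\sigma$ in the first $|j|-1$ places. With probability $\eta_{|j|}$ the process ends with a payment $g(p,q)\in[1/4,3/4]$, and otherwise it continues from $q$. Bellman's equation is

$$J(p)=\max_j\min_q\Big[\eta_{|j|}\,g(p,q)+(1-\eta_{|j|})J(q)\Big].$$

Inserting a state between the two choices puts this in the form (2.2). We denote the optimal cost at $x_0$ by $\pi(g)$.

**Proposition 5.3:** Every monotone program that separates the payments $g$ with $\pi(g)\le\frac12-\frac\kappa2$ from those with $\pi(g)\ge\frac12$ has length at least $D-1$.

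We first define two families of payments. A *plan* $\xi$ assigns to each site $i$ a pair $\xi_i=(\sigma_i,a_i)$ in

$$\Omega=\{1,\dots,m\}\times\{0,\dots,W-1\}.$$

It selects the copy $p_i$ of $i$ whose string is $(\sigma_l)_{l\preceq i}$. A *table* $y$ assigns to each copy $p$ of each site $i$ a *label* $(j_p,b_p)$, where $j_p$ is a target of $i$ and $b_p\in\{0,\dots,2W-1\}$. Put

$$a(p_i)=\frac12-\kappa+8\kappa\sum_{l\preceq i}\eta_{|l|}a_l,\qquad b(p)=\frac12+\kappa+8\kappa\sum_{p'\text{ prefix of }p}\eta_{|p'|}b_{p'} .$$

For $f=a$ or $f=b$, and a move $(p,q)$ on which $f$ is defined, let

$$\partial f(p,q)=f(q)+\frac{f(p)-f(q)}{\eta_{|q|}} .$$

This is the payment that makes $f(p)=\eta_{|q|}g(p,q)+(1-\eta_{|q|})f(q)$. The sums defining $f(p)$ and $f(q)$ share their first $|q|-1$ terms. Hence $|f(p)-f(q)|\le32\kappa W\eta_{|q|}$. Also $|f(q)-\frac12|\le2\kappa$, so $\partial f(p,q)\in[1/4,3/4]$.

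Let $g^\xi$ equal $\partial a$ on the moves $(p_i,p_j)$, and $3/4$ on all other moves. Let $g^y$ equal $\partial b$ on the moves from $p$ to a copy of $j_p$, and $1/4$ on all other moves. Under $g^\xi$, the minimizer guarantees the cost $a$ by keeping to the selected copies. Under $g^y$, the maximizer guarantees the cost $b$ by choosing the targets $j_p$. Therefore

$$\pi(g^\xi)\le\frac12-\frac\kappa2,\qquad\pi(g^y)\ge\frac12 . \tag{5.1}$$

Next we describe how a plan and a table can look compatible on a small set of sites. A *configuration of time $t$*, where $0\le t<D$, consists of digits $z_i\in\{0,\dots,W\}$ for all sites, and a leaf called the *leader*. If $\ell_1,\dots,\ell_h$ is the path to the leader, we require that:

1. $(z_{\ell_1}-1,\dots,z_{\ell_h}-1)$ is the base $W$ expansion of $t$, with the most significant digit first.
2. Every sibling of $\ell_r$ has a digit smaller than $z_{\ell_r}$, for $r=1,\dots,h$.

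A configuration of time 0 is obtained by putting 1 along one path and 0 elsewhere. Let $Z(i)=\sum_{l\preceq i}\eta_{|l|}z_l$, and note that $Z(i)\le1/16$. A target $j$ of $i$ is *ascending* if $Z(j)\ge Z(i)+\eta_{|j|}/2$.

We say that a pair $(\xi,y)$ *follows* the configuration on a closed set $S$ if, for every $i\in S$, we have $b_{p_i}=a_i+z_i$ and $j_{p_i}$ is an ascending target of $i$.

**Lemma 5.1:** Consider a configuration of time $t$ and a closed set $S$.

(a) Every site other than the leader has an ascending target.

(b) If $(\xi,y)$ follows the configuration on $S$ and $i,j\in S$, then $g^\xi\ge g^y$ on every move from a copy of $i$ to a copy of $j$.

(c) If $|S|\le K$ and $t+1<D$, there are $2K+1$ configurations of time $t+1$, with distinct leaders, such that every pair following the given configuration on $S$ also follows each of them on $S$.

**Proof:** We use the fact that the digits at depths greater than $r$ contribute at most $\eta_r/16$ to $Z$.

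(a) Given $i$, take the first $r$ with $\ell_r\not\preceq i$. Then $\ell_r$ is a target of $i$. Either $i$ is the parent of $\ell_r$, or $i$ lies in the subtree of a sibling of $\ell_r$. In both cases $Z(\ell_r)-Z(i)\ge\eta_r-\eta_r/16$.

(b) We have $g^\xi=3/4$ or $g^y=1/4$, unless the move is $(p_i,p_j)$ and $j=j_{p_i}$. In that case $b-a=2\kappa+8\kappa Z$ at both ends of the move, so

$$g^y-g^\xi=2\kappa+8\kappa Z(j)-8\kappa\,\frac{Z(j)-Z(i)}{\eta_{|j|}}\le2\kappa+\frac\kappa2-4\kappa<0 .$$

(c) Let $r$ be the largest index with $z_{\ell_r}<W$. At least $B-1-K=2K+1$ siblings $j$ of $\ell_r$ lie outside $S$. Their subtrees are disjoint from $S$, since $S$ is closed.

For such a $j$, change $z_j$ to $z_{\ell_r}+1$. Below $j$, put 1 along a path to a leaf and 0 elsewhere, and make that leaf the leader. The result is a configuration of time $t+1$. The digits and the values of $Z$ on $S$ are unchanged. No value of $Z$ decreases, because $z_j$ increases by at least 1. Hence ascending targets of sites in $S$ remain ascending. **Q.E.D.**

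The *density* of a set of plans, or of tables, is its probability under the uniform distribution. A nonempty set $F$ of plans is *spread with core $S$* if:

1. $S$ is closed, $|S|\le K$, and all plans in $F$ agree on $S$.
2. For every $U\subset I\setminus S$, at most a fraction $(2/|\Omega|)^{|U|}$ of $F$ takes any prescribed values on $U$.

**Lemma 5.2:** Every set $F$ of plans of density at least $1/(2D)$ has a spread subset.

**Proof:** Let $F_{S,u}$ be the set of plans in $F$ that take the values $u$ on $S$. Choose a closed $S$, and values $u$, that maximize $|F_{S,u}|\,\big(2^{-1/h}|\Omega|\big)^{|S|}$. Comparison with the empty set gives $|F|\le2^{-|S|/h}|\Omega|^{|I|}$, so $|S|\le K$.

Given $U\subset I\setminus S$, let $\bar U$ consist of $U$ and the ancestors of its members that lie in $I\setminus S$. Then $S\cup\bar U$ is closed and $|\bar U|\le h|U|$. By maximality, any prescribed values on $\bar U$ are taken by at most a fraction $2^{|U|}|\Omega|^{-|\bar U|}$ of $F_{S,u}$. Summing over the values on $\bar U\setminus U$ shows that $F_{S,u}$ is spread. **Q.E.D.**

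We will use Janson's inequality in the following form ([JLR00], Theorem 2.18). Let $Y$ be a random subset of a finite set, containing each element independently with probability $\lambda$, and let $(A_\xi)$ be a finite family of nonempty subsets. The probability that $Y$ contains no $A_\xi$ is at most $\exp(-\nu^2/\Delta)$, where

$$\nu=\sum_\xi\lambda^{|A_\xi|},\qquad\Delta=\sum_{(\xi,\xi'):\,A_\xi\cap A_{\xi'}\ne\emptyset}\lambda^{|A_\xi\cup A_{\xi'}|}.$$

The last sum is over ordered pairs, including those with $\xi=\xi'$.

**Lemma 5.3:** Let $F$ be spread with core $S$, and let $F'\subset F$ satisfy $|F'|\ge|F|/(2K+1)$. For each $\xi\in F'$, let $U(\xi)\subset I\setminus S$ have at most $2K$ elements. For each site $i$, fix a target $j_i$ and a digit $z_i\in\{0,\dots,W\}$. Say that a table *matches* $\xi$ if its label at $p_i$ is $(j_i,a_i+z_i)$ for all $i\in U(\xi)$. Then the tables that match no plan in $F'$ have density at most

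$$\zeta=\exp(-K^3/200).$$

**Proof:** By enlarging the sets $U(\xi)$, we may assume that each has exactly $2K$ elements. Let $A_\xi$ be the set of the $2K$ state-label pairs required for a match with $\xi$, and let $\lambda=1/(2WhB)$.

If $A_\xi$ and $A_{\xi'}$ share a pair at a copy of $i$, then $\xi_i=\xi_i'$. For fixed $\xi$, we group the plans $\xi'$ according to the set $U\subset U(\xi)$ of sites at which a pair is shared. Spreadness gives

$$\frac\Delta{\nu^2}\le(2K+1)\left[\Big(1+\frac{2}{\lambda|\Omega|}\Big)^{2K}-1\right]\le(2K+1)\,\frac{16KhB}{m}\le\frac{200}{K^3}.$$

Here we used $2/(\lambda|\Omega|)=4hB/m$, $8KhB\le m$, and $h\le K$. Thus a random set $Y$ of state-label pairs contains no $A_\xi$ with probability at most $\zeta$.

We now pass from $Y$ to a random table. One state at a time, we replace the random set of labels at that state by a single uniformly chosen label. Condition on the labels at all other states. Since each $A_\xi$ uses at most one label at the given state, either some $A_\xi$ is already complete, or there is a set of labels, say $f$ in number, each of which completes one. In the second case the probability of success is at most $\lambda f$ before the replacement. It is at least $\lambda f$ afterward, since a state has at most $1/\lambda$ labels. So the probability of failure does not increase. **Q.E.D.**

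**Proof of Prop. 5.3:** Consider a separating program of length $s\le D$. Write $w_r(\xi)$ and $w_r(y)$ for its results on $g^\xi$ and $g^y$. By Eq. (5.1), $w_s(\xi)<w_s(y)$ for all plans and tables.

*Discarding exceptional plans.* Let $\Xi_0$ be the set of all plans. Let $\Xi_r$ consist of those $\xi\in\Xi_{r-1}$ that belong to a spread set $F\subset\Xi_{r-1}$ on which $w_r\le w_r(\xi)$. For each such $\xi$, fix one such set, and denote its core by $S_r(\xi)$.

The set $\Xi_{r-1}\setminus\Xi_r$ has no spread subset, since a maximizer of $w_r$ on that subset would belong to $\Xi_r$. By Lemma 5.2 its density is less than $1/(2D)$. Hence $\Xi_s$ has density at least $1/2$, and so it is spread with empty core.

*Discarding exceptional tables.* Let $\mathcal Y_0$ be the set of all tables. Let $\mathcal Y_r$ consist of those $y\in\mathcal Y_{r-1}$ such that, for every set $Q$ of at most $K$ states, the set

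$$\big\{y'\in\mathcal Y_{r-1}\ \big|\ y'=y\text{ on }Q,\ w_r(y')\ge w_r(y)\big\} \tag{5.2}$$

has density greater than $\zeta$.

For a given $Q$ and given labels on $Q$, the tables that fail this test have density at most $\zeta$. This is seen by applying Eq. (5.2) to the failing table with the smallest $w_r$. There are at most $2(Bm)^h$ copies of sites, so there are $\exp\big(O(K^2\log K)\big)$ choices of $Q$ and its labels. Since $s\le D\le2^K$, the set $\mathcal Y_s$ has density at least $1/2$ for large $h$.

*Descending through the program.* We say that $(r,t)$ is *reached* if there are $\xi\in\Xi_r$ and $y\in\mathcal Y_r$ such that $w_r(\xi)<w_r(y)$, and $(\xi,y)$ follows a configuration of time $t$ on $S_r(\xi)$. We claim that if $(r,t)$ is reached and $t+1<D$, then $(r',t+1)$ is reached for some $r'<r$.

Let $S=S_r(\xi)$, and let $F\subset\Xi_{r-1}$ be the associated spread set. Let $\mathcal Y'$ be the set (5.2) for $Q=\{p_i\mid i\in S\}$. Since $S$ is closed, all plans in $F$ select these same copies. Thus every pair $(\xi',y')\in F\times\mathcal Y'$ follows the configuration on $S$ and satisfies $w_r(\xi')<w_r(y')$.

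For $\xi'\in F$, we associate a closed set of at most $K$ sites with each argument of step $r$. For an earlier result $w_{r'}$ we take $S_{r'}(\xi')$. For a payment $g(p,q)$ we take the sites of the prefixes of $p$ and $q$, of which there are at most $2h\le K$. Let $S'(\xi')$ be the union of the two sets.

Since $|S'(\xi')|\le2K$, one of the $2K+1$ configurations of Lemma 5.1(c) has its leader outside $S'(\xi')$. Hence a single one of them has this property for all $\xi'$ in a set $F'$ with $|F'|\ge|F|/(2K+1)$.

Apply Lemma 5.3 with the digits of this configuration and $U(\xi')=S'(\xi')\setminus S$. Take $j_i$ to be an ascending target for every site other than the leader, as Lemma 5.1(a) permits. Since $\mathcal Y'$ has density greater than $\zeta$, some $y'\in\mathcal Y'$ matches some $\xi'\in F'$. This pair follows the new configuration on $S'(\xi')$.

Because $f_r$ is nondecreasing and $w_r(\xi')<w_r(y')$, one of the two arguments is smaller for $\xi'$ than for $y'$. By Lemma 5.1(b), it is not a payment. It is therefore a result $w_{r'}$ with $r'<r$. Since $\xi'\in\Xi_{r'}$ and $y'\in\mathcal Y_{r'}$, the claim is proved.

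The same construction shows that $(s,1)$ is reached. We start from a configuration of time 0, with $S=\emptyset$, $F=\Xi_s$, $\mathcal Y'=\mathcal Y_s$, and $S'(\xi')=S_s(\xi')$. Applying the claim $D-2$ times gives $s\ge D-1$. **Q.E.D.**

It remains to enlarge the gap and to make the costs binary. We do so by playing the auxiliary problem repeatedly, in the spirit of the reduction from fine to coarse approximation of Dai and Ge [DaG09].

**Proof of Prop. 5.2:** Let $L=W/\kappa$, and let $\Lambda$ be the set of multiples of $\kappa/4$ in $[1/4,3/4]$. Take replicas $1,\dots,2L-1$ of the auxiliary problem, with no payments. When replica $i$ ends on a move $(p,q)$, the process enters a new state, where the minimizer chooses $\lambda\in\Lambda$ at a cost $\hat g(p,q,\lambda)\in\{0,1\}$. It then goes to the initial state of replica $i+1$ with probability $\lambda$, and to that of replica $i-1$ otherwise.

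Replica 0 is the destination. Replica $2L$ is a single state that leads to the destination at cost 1. We let $\bar x$ be the initial state of replica $L$. All pairs of policies are proper. The binary length $N$ of the problem satisfies $W\le N\le h^{O(h)}=W^{O(1)}$.

Given payments $g$, set $\hat g(p,q,\lambda)=1$ if $\lambda<g(p,q)$, and $\hat g(p,q,\lambda)=0$ otherwise. Each cost is then a nondecreasing function of one payment. Let $\bar g$ be $g$ rounded up to $\Lambda$, let $\bar J$ be the optimal cost vector of the auxiliary problem for $\bar g$, and let $\bar\pi=\pi(\bar g)$. We have $\pi(g)\le\bar\pi\le\pi(g)+\kappa/4$.

Let $\psi(i)$ be the probability that a random walk from $i$, with upward probability $\bar\pi$, reaches $2L$ before 0. Define on replica $i$

$$J=\psi(i-1)+\big(\psi(i+1)-\psi(i-1)\big)\bar J,$$

with $\bar g(p,q)$ in place of $\bar J$ at the new states. At the initial state of the replica this equals $\psi(i)$. At a new state, $\lambda=\bar g(p,q)$ is the best of the cost-free choices and gives a value at most 1, while every other choice costs at least 1. Hence $J$ solves Bellman's equation, and

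$$J^*(\bar x)=\psi(L)=\frac1{1+\big((1-\bar\pi)/\bar\pi\big)^L}.$$

If $\pi(g)\ge\frac12$, this is at least $1/2$. If $\pi(g)\le\frac12-\frac\kappa2$, then $(1-\bar\pi)/\bar\pi\ge1+\kappa$, and it is at most $(1+\kappa)^{-L}\le2^{-W}$.

Choose $c$ small enough that $N^c\le W$. A program as in Prop. 5.2, preceded by at most $N$ steps that compute its costs from $g$, is then a program as in Prop. 5.3. Its length is therefore at least $W^h-1-N$. Since $h=\Theta(\log N/\log\log N)$, the result follows after decreasing $c$ if necessary. **Q.E.D.**

## 6. CONCLUSIONS

For finite-state monotone contraction models that are subhomogeneous, relative accuracy does not require a number of value iterations proportional to the horizon. Rounding to a fixed grid gives a quasi-polynomial bound in which the horizon appears only through its logarithm, and the same grid serves discounted, SSP, minimax, and stochastic game models with nonnegative costs. For minimax SSP problems, no monotone program can replace this bound by a polynomial one.

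Two questions remain open. The exponents in Props. 4.1 and 5.2 differ by a factor $\log\log N$. Also, the proof of Prop. 5.2 uses the maximizing player in an essential way, and we have not determined whether a superpolynomial bound holds at such coarse accuracy for ordinary SSP problems.
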